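# An Abel–Ruffini Theorem for Efficient Influence Functions in Censored and Missing Data Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Laan, Carone and Luedtke (2015) proposed to compute efficient influence functions numerically, because in many censored data models no closed form is available. We determine when a closed form exists. We consider all schemes in which each coordinate of a random vector may be observed exactly, left-, right- or interval-censored, or missing. We assume coarsening at random, continuous densities, positivity, and censoring intervals whose lengths are bounded away from zero. The target is a survival probability, a mean, or a similar product moment. Closed forms may use any finite number of multiple integrals, comparisons and smooth functions of the densities.

There are exactly three cases, and a combinatorial rule decides between them. In the first, the efficient influence function has such a closed form. In the second, which contains double censoring, it has one only if matrix product integrals are admitted. In the third it has none even then. The third case contains nonmonotone missing data, partly interval-censored data and bivariate right-censored data. The impossibility statements hold on every open set of data distributions, and they already hold for the efficiency bound. In the third case, therefore, every estimator whose asymptotic variance has a closed form is inefficient on a dense open set. The proofs show that closed forms are annihilated by deeply nested commutators and by long chains of local perturbations, while these efficiency bounds are not.

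## 1 Introduction

Suppose that each observation $O$ in a random sample reports a vector $X\sim Q$ only in part, and that we want to estimate $\psi=Qf$. Under coarsening at random (Gill, van der Laan and Robins, 1997), efficient estimation is governed by the information operator
$$\mathcal Iv(x)=E\{E(v(X)\mid O)\mid X=x\}.$$
If $\mathcal I$ has a bounded inverse on $L^2(Q)$, the efficient influence function and the efficiency bound are
$$D^*(O)=E\{\mathcal I^{-1}f(X)\mid O\}-\psi,\qquad \sigma^2=Q(f\,\mathcal I^{-1}f)-\psi^2, \tag{1}$$
whether or not the censoring mechanism is known (van der Vaart, 1998, Section 25.5).

For right-censored data and monotone missing data, $\mathcal I$ can be inverted explicitly (Robins and Rotnitzky, 1992). Other models have been handled by iteration or through integral equations. Examples are nonmonotone missing data (Robins et al., 1994; Tsiatis, 2006; Xu et al., 2025), double censoring (Chang, 1990), interval censoring (Geskus and Groeneboom, 1999) and bivariate right-censoring (van der Laan, 1996; Quale et al., 2006). In the bivariate model, the explicit estimators of Dabrowska (1988) and Prentice and Cai (1992) are in general inefficient (Gill, van der Laan and Wellner, 1995).

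Two ways of handing the calculation to a computer have been proposed. Following Frangakis et al. (2015), van der Laan et al. (2015) and Carone et al. (2019) differentiate a maximum likelihood mapping numerically. Luedtke (2024) assembles influence functions from primitives by automatic differentiation. Section 7 of van der Laan et al. (2015) supports the numerical route with the assertion that closed forms typically do not exist when there are several censoring variables. The assertion is widely accepted, but we know of no proof for any of the models above. Nothing has excluded an ingenious formula, or an efficient bivariate analogue of the Kaplan–Meier estimator with an explicit variance.

In this article we settle the question for all schemes that censor the coordinates of $X$ separately, under the conditions of Section 2. The following table gives some instances of the result.

| Data structure | Efficient influence function |
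|---|---|
| Right-censored data; monotone missing data | Finitely many integrals |
| Doubly censored data | Needs a matrix product integral |
| Partly interval-censored data | No closed form, even with product integrals |
| Nonmonotone missing data, target involving all coordinates | No closed form, even with product integrals |
| Bivariate right-censored data, joint or marginal target | No closed form, even with product integrals |

The class of expressions that we exclude is large. Every smooth function of finitely many real numbers counts as elementary, and integrals may be multiple and may depend on parameters. The classical theory of solvability by quadratures (Kolchin, 1948) does not cover this class.

We use instead two necessary conditions that apply to any statistical functional. The first says that deeply nested commutators of perturbations vanish. It is modelled on Arnold's proof of the Abel–Ruffini theorem (Alekseev, 2004), and it uses the description of ordered perturbations by noncommuting letters that is familiar from control theory (Fliess, 1981). The second says that a closed form does not respond to a long chain of perturbations. It rests on the fact that long paths have large tree-depth (Nešetřil and Ossona de Mendez, 2006). The connection between tree-depth and the nesting of a formula is known in finite model theory (Grohe, 2020).

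### 1.1 Organization of article

Section 2 defines the models, the closed forms and the three types. Section 3 states the main theorem and constructs the closed forms that exist. Section 4 proves the two necessary conditions. Section 5 shows that it is enough to check them at one convenient distribution, and Sections 6 and 7 carry out this check. Sections 8 to 10 treat missing data, bivariate independent censoring, and interval censoring without exact observations. Section 11 is a discussion.

## 2 Formulation of the closed form problem for a censoring scheme

### 2.1 Step I: Specify the boxes that can be observed

Let $X\in[0,1]^d$ have a continuous, strictly positive density $q$. The observation is a box that contains $X$. Each side of the box has one of five forms:
$$\mathsf E:\ \{x\},\qquad \mathsf R:\ (c,1],\qquad \mathsf L:\ [0,c],\qquad \mathsf I:\ (c,c'],\qquad \mathsf M:\ [0,1].$$
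The shape of a box is thus a word $w$ with $d$ letters. Its parameters are its exact values and its endpoints. We call $w$ *exact* at a coordinate if its letter there is $\mathsf E$, and *sharp* if its letter is not $\mathsf M$.

A *scheme* $\mathcal W$ is any set of words other than $\mathsf E\cdots\mathsf E$. Fix $\gamma\in(0,1/2)$. For $w\in\mathcal W$, let $g_w\ge0$ be a continuous function of the parameters of a box $B$ of shape $w$. We require $g_w$ to vanish unless all non-exact sides have length at least $\gamma$.

Given $X=x$, a box $B\ni x$ of shape $w$ is reported with density $g_w(B)$. The point $x$ itself is reported with the remaining probability
$$\pi(x)=1-\sum_{w\in\mathcal W}\int_{B\ni x}g_w(B)\,dB.$$
Here the integral runs over the endpoints, if there are any. We assume $\min\pi>0$.

Let $\Theta$ be the convex set of all such pairs $\theta=(q,g)$, with the topology of uniform convergence. Let $\Theta_\delta$ be the subset on which $\delta\le q\le1/\delta$ and $\pi\ge\delta$.

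### 2.2 Step II: Specify the target parameter

Let $S$ be a nonempty set of coordinates and let
$$f(x)=\prod_{a\in S}f_a(x_a).$$
Each $f_a$ is bounded, nonnegative and nondecreasing, has finitely many discontinuities, and is not constant on $(0,1)$. This includes joint and marginal survival probabilities, means and product moments.

Write $q(B)$ for the integral of $q$ over the non-exact sides of $B$, and $E(v\mid B)$ for the corresponding conditional mean. Then
$$\mathcal I=1-\mathcal L,\qquad \mathcal Lv(x)=\sum_w\int_{B\ni x}g_w(B)\{v(x)-E(v\mid B)\}\,dB. \tag{2}$$
Equivalently, $\mathcal I=\pi+\sum_wK_w$, where $K_wv(x)=\int_{B\ni x}g_w(B)E(v\mid B)\,dB$. Each $K_w$ is self-adjoint and nonnegative definite on $L^2(Q)$. Hence $\mathcal I\ge\min\pi$, and (1) applies.

### 2.3 Step III: Define what counts as a closed form

Variables range over a fixed compact interval. Given finitely many constants, a *cell* is a set on which all comparisons among the variables and the constants have fixed outcomes. A function is *regular* if, for some finite set of constants, it is bounded and uniformly continuous on each cell. Examples are continuous functions, the indicator $1\{s\le t\}$, and $f$.

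The *inputs* are finitely many continuous functions on closed rectangles, extended by zero. In our models they are $q$ and the $g_w$. A *formula* is an expression obtained by finitely many applications of the following rules.

- **(F1)** A fixed regular function is a formula. So is an input evaluated at variables or constants.
- **(F2)** If $\Phi_1,\dots,\Phi_k$ are formulas and $\varphi\in C^\infty(\mathbb R^k)$, then $\varphi(\Phi_1,\dots,\Phi_k)$ is a formula.
- **(F3)** The integral of a formula over one of its variables is a formula.
- **(F4)** If $A$ is a square matrix of formulas, then the entries of its product integral $\prod_s(1+A\,ds)$ over one variable $s$ are formulas.

A *quadrature formula* is one that does not use (F4). The *depth* of a formula is the largest number of nested uses of (F3) and (F4). The *constants of a formula* are those that occur in its uses of (F1), together with the endpoints of the domains.

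By a smooth cutoff, (F2) allows division by quantities that stay away from zero, and likewise logarithms, roots and inverses of matrices of fixed size. Conditional expectations, cumulative hazards and the density of $O$ are therefore quadrature formulas. Rule (F4) adds the solutions of finite systems of linear differential equations (Gill and Johansen, 1990). Variable limits of integration are obtained with indicators.

### 2.4 Step IV: Read off the type

A word is *relevant* if it fails to be exact at some coordinate in $S$. A word $w$ *crosses* a word $w'$, possibly equal to $w$, if there are coordinates $a\ne b$ such that

- $w$ is sharp at $a$ and not exact at $b$, and
- $w'$ is sharp at $b$ and not exact at $a$.

We assign the pair $(\mathcal W,S)$ to one of three types.

- **Type III:** Some relevant word of $\mathcal W$ contains $\mathsf I$ or crosses a word of $\mathcal W$.
- **Type II:** The pair is not of type III, and two relevant words of $\mathcal W$ differ only in that one has $\mathsf R$ where the other has $\mathsf L$.
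- **Type I:** All remaining cases.

When $S$ contains every coordinate, type I is the familiar monotone case. Double censoring, $\mathcal W=\{\mathsf R,\mathsf L\}$, is of type II. Bivariate right-censoring, $\mathcal W=\{\mathsf{RE},\mathsf{ER},\mathsf{RR}\}$, is of type III for every $S$.

## 3 Main theorem establishing when a closed form exists

**Theorem 1.** *Fix a scheme and a target as in Section 2.*

**Type I:** *On each $\Theta_\delta$, the function $D^*$ is given by a quadrature formula for each shape of box.*

**Type II:** *On each $\Theta_\delta$, the function $D^*$ is given by a formula for each shape of box. There is no nonempty open subset of $\Theta$ on which $\sigma^2$ is given by a quadrature formula.*

**Type III:** *There is no nonempty open subset of $\Theta$ on which $\sigma^2$ is given by a formula.*

By (1), a formula for $D^*$ at the exact observations yields a formula of the same kind for $\sigma^2$. The negative statements therefore apply to $D^*$ as well. They also restrict estimators.

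**Corollary 1.** *In type III, suppose that the asymptotic variance of an estimator is given by a formula in a neighborhood of each point of $\Theta$. Then the estimator is inefficient on a dense open subset of $\Theta$. In type II the same holds for quadrature formulas.*

**Proof:** The variance and $\sigma^2$ are continuous in $\theta$, so they agree on a closed set. By Theorem 1, this set has empty interior. □

### 3.1 Construction of the closed forms in types I and II

Assume that the type is not III, and put $u=\mathcal I^{-1}f$. It suffices to find a formula for $u$.

Let $S'$ consist of $S$ and all coordinates at which some relevant word is sharp. Every irrelevant word $w'$ is exact on $S'$. Indeed, suppose that it is not exact at $a\in S'\setminus S$. Take a relevant $w$ that is sharp at $a$, and $b\in S$ at which $w$ is not exact. Then $w$ crosses $w'$, a contradiction.

By (2), the self-adjoint operator $\mathcal I$ thus preserves the functions of $x_{S'}$, and irrelevant words do not act on these functions. We may therefore pass to $X_{S'}$ and delete the irrelevant words.

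Since no words cross, the distinct sets of exact coordinates form a chain
$$A_0\subset\dots\subset A_{k^*-1}\subset A_{k^*}=S'.$$
Suppose that a word with exact set $A_k$ has $\mathsf R$ or $\mathsf L$ at $a$. Then no word that is not exact at $a$ can be sharp outside $A_k\cup\{a\}$. Hence $a\in A_{k+1}$, and all words with exact set $A_k$ have $\mathsf M$ outside $A_k\cup\{a\}$. If no word with exact set $A_k$ has an endpoint, choose any $a\in A_{k+1}\setminus A_k$.

Let $K_k$ be the sum of the $K_w$ with exact set $A_k$, and put $\pi_k=1-\sum_{l<k}K_l1$. The range of $K_k$ consists of functions of $(x_{A_k},x_a)$. Because
$$u=\Big(f-\sum_kK_ku\Big)\Big/\pi_{k^*},$$
it is enough to compute $K_0u,K_1u,\dots$ in turn.

Condition the equation $\mathcal Iu=f$ on $(X_{A_k},X_a)$. In (2), the words with larger exact sets drop out. Fixing $x_{A_k}$ and writing $t=x_a$, we obtain
$$\pi_{k+1}v+K_kv=\xi, \tag{3}$$
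where
$$v(t)=E(u\mid x_{A_k},t),\qquad \xi(t)=E(f\mid x_{A_k},t)-\sum_{l<k}K_lu .$$
Here $K_kv=K_ku$, and $\xi$ is already known.

Let $p$, $F$ and $\bar F=1-F$ be the conditional density, distribution function and survival function of $X_a$. Taking means in (3) gives $\pi_kEv=E\xi$. After subtracting these constants, we may assume $Ev=E\xi=0$.

Let $g_{\mathsf R}$ and $g_{\mathsf L}$ belong to the censored words at this level. Put $H(t)=\int_0^tvp$ and $\kappa=K_kv$. Then (3) gives
$$H'=\frac{p\,(\xi-\kappa)}{\pi_{k+1}},\qquad \kappa'=-\Big(\frac{g_{\mathsf R}}{\bar F}+\frac{g_{\mathsf L}}{F}\Big)H,\qquad H(0)=H(1)=0. \tag{4}$$
For given $\kappa(0)$, the initial value problem is solved by (F4). Its homogeneous version with $H(0)=0$ and $\kappa(0)=-1$ has $H\ge0$ and $\kappa\le-1$, so that $H(1)\ge1$. Hence the condition $H(1)=0$ determines $\kappa(0)$ by one division. On $\Theta_\delta$, all denominators are bounded away from zero where they are needed. This proves the positive statement for type II.

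In type I, one of $g_{\mathsf R}$ and $g_{\mathsf L}$ is absent at each level. By symmetry, suppose that $g_{\mathsf L}=0$. Then $\kappa(0)=0$ and $\pi_{k+1}'=-g_{\mathsf R}$, and (4) gives $(\bar F\kappa-\pi_{k+1}H)'=-p\xi$. Eliminating $H$ yields
$$\kappa(t)=\pi_{k+1}(t)\int_0^t\frac{g_{\mathsf R}(c)\,E(\xi\mid X_a>c)}{\pi_{k+1}(c)^2}\,dc.$$
This is a quadrature formula, which proves the statement for type I. □

The last expression is the known formula of Robins and Rotnitzky (1992). System (4) is the continuous counterpart of the tridiagonal information matrix of Turnbull (1974). The rest of the article concerns the negative statements.

## 4 Two properties shared by all closed forms

### 4.1 The derivatives of a formula

A formula is a smooth function of its inputs in supremum norm. A *direction* is a perturbation of the vector of inputs. In a rooted forest, a *branch* is a path that descends from a root. We regard the roots as siblings of one another.

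**Lemma 1.** *Let $\Phi$ be a formula of depth $r$, and fix the inputs $\theta$. Then $\partial_{h_1}\cdots\partial_{h_m}\Phi(\theta)$ is a finite sum of integrals. In each, the integration variables are the nodes of a rooted forest with at most $r$ levels, and the integrand is a product of*

*(a) one component of each direction $h_i$;*

*(b) regular functions, with the same constants as $\Phi$;*

*(c) indicators $1\{s<s'\}$ for siblings $s,s'$.*

*The nodes that occur in any one factor of kind (a) or (b) lie on a single branch. The forests, the placement of the arguments, and the factors (b) and (c) do not depend on the directions. A quadrature formula has no factors of kind (c).*

**Proof:** The value of any formula is regular. For (F3) and (F4), this follows by splitting the range of integration at the other variables and the constants.

We now use induction on the formula. Rule (F1) is immediate. For (F2), the chain rule gives regular functions times products of derivatives of the $\Phi_j$, and a product corresponds to a disjoint union of forests. Rule (F3) places a new root above the existing forest.

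For (F4), let $U_s$ be the product integral of $A$ up to $s$, and let $U$ be the complete product integral. Duhamel's expansion is
$$\prod_s\{1+(A+\Delta)\,ds\}=\sum_{k\ge0}\int_{s_1<\dots<s_k}\prod_{j=1}^k\{U_{s_j}\Delta(s_j)U_{s_j}^{-1}\}\,ds\;U. \tag{5}$$
Both $U_s$ and $U_s^{-1}$ are regular. In a derivative of order $m$, only terms with $k\le m$ occur, and each $\Delta(s_j)$ is replaced by a derivative of $A$. We make the $s_j$ new roots, each placed above the forest of its derivative. □

Fix a continuous probability density $\rho$ supported in $(0,1)$. For an integer $i$, define
$$\rho_{z,i}(t)=\epsilon^{-1}\rho\{(t-z)/\epsilon-i\}.$$
These bumps have disjoint supports, are ordered by $i$, and shrink to $z$ as $\epsilon\to0$. Locations $z$ will always avoid the constants of the formula and the discontinuities of $f$.

A *profile* is a function of one variable built from such bumps. A direction *carries* certain profiles if each of its components is a fixed continuous function multiplied by these profiles, each in its own argument. For small $\epsilon$, a term of Lemma 1 is zero if it evaluates a profile at a constant, or two profiles with disjoint supports at the same node.

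Call two nodes *linked* if one is an ancestor of the other. When (F4) is allowed, call siblings linked as well. We will use the following observation.

**Limit of a term:** Suppose that distinct nodes carry distinct bumps $\rho_{z,i}$, and that the rest of the integrand is fixed. Then the term converges as $\epsilon\to0$. The limit depends on the indices $i$ only through the order of linked nodes with the same location $z$.

Indeed, for almost all values of the other nodes, each factor converges to its boundary value in the cell determined by these orders. Dominated convergence then applies.

### 4.2 Quadrature formulas are annihilated by nested commutators

A *bracket* is an iterated commutator $\ell$ in which each of the letters $1,\dots,m$ occurs once. It expands as a signed sum $\sum_\tau\ell_\tau\tau$ over orderings $\tau$ of the letters. Every bracket has *height* at least $0$. A bracket $[\ell',\ell'']$ has height at least $r$ if both $\ell'$ and $\ell''$ have height at least $r-1$.

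We need one algebraic fact.

**Splitting:** If the letters form two nonempty classes, and letters in different classes commute, then $\ell=0$.

To see this, take a smallest sub-bracket that meets both classes. Its two halves lie in different classes, so they commute.

Given an ordering $\tau$, let $\tau(i)$ be the position of letter $i$. Let $h_i^\tau$ be a direction that carries the single profile $\rho_{z,\tau(i)}$ and does not otherwise depend on $\tau$. The *commutator test* is
$$\Lambda_\epsilon\Phi(\theta)=\sum_\tau\ell_\tau\,\partial_{h_1^\tau}\cdots\partial_{h_m^\tau}\Phi(\theta).$$

**Lemma 2.** *Let $\Phi$ be a quadrature formula without free variables, of depth at most $r$, where $r\ge1$. If $\ell$ has height at least $r$, then $\Lambda_\epsilon\Phi(\theta)\to0$ for every $\theta$.*

**Proof:** Fix a nonzero term of Lemma 1. The letters sit on distinct nodes, and the limit of the term is unchanged when adjacent letters on unlinked nodes are interchanged. It therefore suffices to show that $\ell=0$ when all such letters commute. We use induction on $r$.

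If the letters meet two trees, splitting applies. This always happens when $r=1$. Otherwise write $\ell=[\ell',\ell'']$ with both halves of height at least $r-1$. One half avoids the root of the common tree. It lies in a forest with at most $r-1$ levels, and so it vanishes by induction. □

The following consequence explains the analogy with the quintic.

**Corollary 2.** *Let $M_1,\dots,M_k$ be real square matrices. The product integral of $\sum_j\theta_j(s)M_j$ is a quadrature formula on some nonempty open set of continuous inputs if and only if the $M_j$ generate a solvable Lie algebra.*

**Proof:** By (5), a commutator test converges to $U_z\ell(M)U_z^{-1}U$, where each letter is replaced by the matrix of the input that it perturbs. Lemma 2 forces all brackets of large height to vanish, which is solvability.

Conversely, Lie's theorem makes a solvable family simultaneously triangular over $\mathbb C$. A triangular system is solved by successive integrals and exponentials. □

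### 4.3 All formulas are annihilated by long chains

Choose distinct locations $z_1,\dots,z_N$. At each location $z$, place a *cluster* of profiles of one of two kinds.

- A *tie* consists of two copies of $\sqrt{\rho_{z,0}}$.
- A *jump* consists of a center $\rho_{z,0}$ and one or both of the differences $\rho_{z,1}-\rho_{z,-1}$ and $\rho_{z,2}-\rho_{z,-2}$.

Distribute the profiles among directions $h_1,\dots,h_m$, using each profile once. Directions without profiles are allowed. For each $j<N$, require that some direction carries a profile from cluster $j$ and a profile from cluster $j+1$. The *chain test* of length $N$ is
$$\Lambda_\epsilon\Phi(\theta)=\partial_{h_1}\cdots\partial_{h_m}\Phi(\theta).$$

**Lemma 3.** *Let $\Phi$ be a formula of depth $r$ without free variables. If $N\ge2^r$, then $\Lambda_\epsilon\Phi(\theta)\to0$ for every $\theta$.*

**Proof:** Suppose that some term of Lemma 1 does not tend to zero. Let $C_j$ be the set of nodes that carry the profiles of cluster $j$. These sets are disjoint.

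Each $C_j$ is connected by links. For a tie, both profiles must sit on one node, since $\int\sqrt{\rho_{z,0}}=O(\sqrt\epsilon)$. For a jump, the two parts of the first difference have the same limit, and cancel, unless its node is linked to the center. Likewise, the second difference cancels unless its node is linked to another node of the cluster.

Moreover, $C_j$ and $C_{j+1}$ contain nodes on a common branch, because one direction carries profiles from both.

We claim that at most one $C_j$ contains a root. Links between different trees join roots only. Hence a connected set without a root lies in one tree, while a connected set with a root contains the root of every tree that it meets. Suppose that $C_i$ and $C_j$ contain roots and that no set between them does. Then $C_i,\dots,C_j$ all meet one tree, and both $C_i$ and $C_j$ contain its root. This contradicts disjointness.

Delete the set that contains a root, if there is one, and delete all roots. At most two sequences remain, each with the same properties in a forest with at most $r-1$ levels. By induction, $N\le2^r-1$, a contradiction. □

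## 5 Reduction to a single data distribution

Let $\Theta^+$ be the convex set obtained from $\Theta$ by dropping the requirement $\int q=1$, and put
$$V(\theta)=\int f\,(\mathcal I^{-1}f)\,q.$$
Rescaling $q$ does not change $\mathcal I$. By (1), a formula for $\sigma^2$ on an open subset of $\Theta$ therefore gives a formula of the same kind for $V$ on an open subset of $\Theta^+$. We show that the conclusions of Lemmas 2 and 3 then spread to all of $\Theta^+$.

### 5.1 The inverse information operator has bounded kernels

For a set $A$ of coordinates, an operator of *class $A$* has the form
$$v\mapsto\int k(x,y_{A^c})\,v(x_A,y_{A^c})\,dy_{A^c}$$
with $k$ bounded and measurable. When $A$ contains all coordinates, this is multiplication by $k$.

Let $\mathcal A$ consist of the sums of such operators. The components of a sum are unique up to null sets, since they correspond to mutually singular measures. A product of operators of classes $A$ and $A'$ has class $A\cap A'$. Thus $\mathcal A$ is a Banach algebra under the sum of the essential supremum norms of the kernels. The map $T_A$ that keeps the components whose classes contain $A$ is an algebra homomorphism.

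**Lemma 4.** *For every $\theta\in\Theta^+$, the operator $\mathcal I$ is invertible in $\mathcal A$.*

**Proof:** The lower bound $\gamma$ on side lengths gives $\mathcal I\in\mathcal A$. The operator $\mathcal I_A=T_A\mathcal I$ acts separately on each fiber on which $x_A$ is fixed. On that fiber it is at least $\min\pi$ in $L^2(q)$, so its fiberwise $L^2$ inverses are uniformly bounded.

We show by downward induction on $A$ that $\mathcal I_A^{-1}\in T_A\mathcal A$. For the full set of coordinates, $\mathcal I_A=\pi$.

For the induction step, let $J$ be the sum, over $A'\supsetneq A$, of the class $A'$ components of $\mathcal I_{A'}^{-1}$. Since the truncations are homomorphisms, $T_{A'}J=\mathcal I_{A'}^{-1}$ for every $A'\supsetneq A$. Hence $R=1-\mathcal I_AJ$ and $R'=1-J\mathcal I_A$ are of class $A$, and
$$\mathcal I_A^{-1}=J+JR+R'\mathcal I_A^{-1}R.$$
On each fiber, the kernel of the last term is an inner product of a row of $R'$ with $\mathcal I_A^{-1}$ applied to a column of $R$. It is bounded by the Cauchy–Schwarz inequality. Taking $A=\emptyset$ completes the proof. □

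### 5.2 Analytic continuation of the tests

By Lemma 4, $V$ extends analytically around each point of $\Theta^+$ to complex inputs whose $g_w$ vanish on boxes with a side shorter than $\gamma$. All directions used below lie in the linear span of $\Theta^+-\Theta^+$.

**Lemma 5.** *Suppose that $V$ equals a formula $\Phi$ on a nonempty open set $\mathcal U\subset\Theta^+$. Let $\Lambda_\epsilon$ be a commutator test or a chain test such that $\Lambda_\epsilon\Phi\to0$ on $\mathcal U$. Then $\Lambda_\epsilon V(\theta^0)\to0$ for every $\theta^0\in\Theta^+$.*

**Proof:** Let $\theta\in\mathcal U$ and $\theta_i\in\Theta^+$. The points $\theta+\sum_is_i(\theta_i-\theta)$ belong to $\mathcal U$ for small $s_i\ge0$. Hence the derivatives of $V$ and $\Phi$ agree on $\mathcal U$, and $\Lambda_\epsilon V\to0$ there.

Put $\theta_\lambda=(1-\lambda)\theta^0+\lambda\theta$. By Lemma 4 and compactness, $[0,1]$ has a connected complex neighborhood on which $\mathcal I^{-1}$ is holomorphic in $\lambda$ and bounded in $\mathcal A$. We can also arrange that $q(B)$ stays away from zero there for all permitted boxes.

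Apply $\partial\mathcal I^{-1}=-\mathcal I^{-1}(\partial\mathcal I)\mathcal I^{-1}$ repeatedly. This writes $\Lambda_\epsilon V(\theta_\lambda)$ as a finite sum of integrals of uniformly bounded functions times the product of the profiles. The absolute value of that product has a bounded integral, however the profiles are assigned to variables.

The holomorphic functions $\lambda\mapsto\Lambda_\epsilon V(\theta_\lambda)$ are thus uniformly bounded, and they tend to zero on an interval ending at $1$. By Vitali's theorem they tend to zero at $\lambda=0$. □

### 5.3 Expansion at the uncensored model

We will take $\theta^0$ with $g=0$. Let $e_1,\dots,e_n$ be directions for $g$, and let $\mathcal L_j$ be the operator $\mathcal L$ of (2) with $g$ replaced by $e_j$. At $g=0$, the Neumann series gives
$$\partial_{e_1}\cdots\partial_{e_n}V=\sum_{(j_1,\dots,j_n)}\int f\,(\mathcal L_{j_1}\cdots\mathcal L_{j_n}f)\,q, \tag{6}$$
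where the sum is over all permutations of $1,\dots,n$.

Expanding each $\mathcal L_j$ turns (6) into a sum over *walks*. A walk starts at a position with weight $fq$. At the step belonging to $e_j$, it selects a box $B$ containing its current position, with weight $e_j(B)$. It then either stays, or moves to a new position $y\in B$ with weight $-q(y)/q(B)$. The final position receives the weight $f$.

A further derivative in a direction $h$ for $q$ acts in one of two ways. It may replace $q$ by $h$ at a position, which can happen at most once for each position. Or it may act on a denominator, which adds an *auxiliary point* $y\in B$ with weight $-h(y)/q(B)$.

The points *adjacent* to a step are its positions before and after the step, and its auxiliary points.

## 6 Proof that type II has no quadrature formula

By Section 3.1, there are two relevant words with a common exact set $A$, with $\mathsf R$ and $\mathsf L$ respectively at a coordinate $a$, and with $\mathsf M$ elsewhere. By Lemmas 2 and 5, it suffices to find one $\theta^0$ at which commutator tests of arbitrarily large height have nonzero limits.

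### 6.1 Reduction to one coordinate

Take $g=0$. If $a\in S$, take $q^0=1$. Otherwise choose $b\in S\setminus A$ and take $q^0=1+x_a\beta(x_b)$, where $\beta$ is continuous, $|\beta|<1$, $\int\beta=0$ and $\int\beta f_b>0$. In both cases,
$$E(f\mid x_A,x_a)=\tilde f(x_a)\prod_{c\in S\cap A}f_c(x_c),$$
where $\tilde f$ is nondecreasing and not constant.

Fix a location $z\in(\gamma,1-\gamma)$. We use two kinds of letters. A *mass letter* adds $q^0(x)\rho_{z,i}(x_a)$ to $q$. An *inspection letter* adds the same bump $\rho_{z,i}$, as a function of the endpoint, to both $g_{\mathsf R}$ and $g_{\mathsf L}$.

Give the letters small weights $s_i\ge0$. Then $g_{\mathsf R}=g_{\mathsf L}=:\tilde g$, and $\pi=1-\int\tilde g$ is constant. On the residual $f-E(f\mid x_A,x_a)$, the operator $\mathcal I$ is multiplication by $\pi$. In the limit, the contribution of this residual to $V$ does not depend on the order of the letters.

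Let $F$ be the unnormalized distribution function of $X_a$, and let $m_0=F(1)$. The remaining part of $V$ is a fixed positive multiple of
$$\frac{(\int\tilde f\,dF)^2}{m_0}+\max_{\int v\,dF=0}\Big[2\int\{\tilde f-\tilde f(z)\}v\,dF-\pi\int v^2dF-\int\tilde g\,\nu(F)H^2\Big], \tag{7}$$
where $H(t)=\int_0^tv\,dF$ and $\nu(x)=1/x+1/(m_0-x)$. This is the identity $\langle\phi,\mathcal I^{-1}\phi\rangle=\max_v\{2\langle\phi,v\rangle-\langle v,\mathcal Iv\rangle\}$, applied to the centered part of $\tilde f$.

As $\epsilon\to0$, each term of the walk expansion converges to the corresponding term for a model in which the bumps are point masses on ordered copies of $z$. We may therefore compute the limit of the test in that model.

The quantities $m_0$ and $\pi$ depend on the weights but not on their order. A term in which some $\partial/\partial s_i$ acts on $m_0$ or $\pi$ does not depend on the position of letter $i$, so splitting removes it. The first term of (7) disappears in the same way. We can thus set $m_0=\pi=1$ and keep only the maximum.

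### 6.2 The Lie algebra of the perturbations

We maximize in (7) from left to right. Given that $H$ has reached the value $b$, the best contribution so far has the form
$$\alpha-(b-\mu)^2/y.$$
Let $x$ denote the mass accumulated so far. Just before the first letter, $x=y=z$.

A mass letter of weight $s$ adds $s$ to $x$ and to $y$. An inspection letter of weight $s$ subtracts $s\nu(x)b^2$ from the quadratic. On the state $(x,y,\mu,\alpha)$, these operations are the flows of the vector fields
$$Y_1=\partial_x+G_-,\qquad Y_2=\nu(x)G_+,$$
where
$$G_-=\partial_y,\qquad G_+=-(y^2\partial_y+y\mu\,\partial_\mu+\mu^2\partial_\alpha).$$

The maximum in (7) is a smooth function $W(y,\mu,\alpha)$ of the state after the last letter. Its mixed derivative in the weights is the corresponding ordered product of vector fields applied to $W$. Up to a positive factor, the limit of the test is therefore $\ell(Y)W$ at the initial state, where each letter is replaced by $Y_1$ or $Y_2$.

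Put $G_0=[G_-,G_+]=-(2y\partial_y+\mu\partial_\mu)$. Then $[G_-,G_0]=-2G_-$ and $[G_+,G_0]=2G_+$. These three fields span a copy of $\mathfrak{sl}_2$, which equals its own commutator algebra. Furthermore,
$$\begin{aligned}
[Y_1,Y_2]&=\nu'G_++\nu G_0,\\
[Y_1,[Y_1,Y_2]]&=\nu''G_++2\nu'G_0-2\nu G_-,\\
[Y_2,[Y_1,Y_2]]&=2\nu^2G_+.
\end{aligned}$$

Let $\mathfrak g$ be the Lie algebra generated by $Y_1$ and $Y_2$. The elements of $[\mathfrak g,\mathfrak g]$ are $\mathfrak{sl}_2$-valued functions of $x$. Evaluation at $x=z$ is a homomorphism, and it is onto because $\nu(z)>0$. It follows that the $r$th derived algebra of $\mathfrak g$ also maps onto $\mathfrak{sl}_2$, for every $r\ge1$. This derived algebra is spanned by brackets of height at least $r$. Hence some linear combination of such brackets equals $G_+$ at $x=z$.

When all weights are zero, the maximizer in (7) is $v=\tilde f-\int_0^1\tilde f$. Differentiating the maximum gives
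$$G_+W=-H(z)^2=-\Big\{\int_0^z\Big(\tilde f-\int_0^1\tilde f\Big)\Big\}^2 .$$
This is nonzero, because $\tilde f$ is nondecreasing and not constant. So for every $r$, some bracket of height at least $r$ has a nonzero limit. This proves Theorem 1 for type II. □

## 7 Proof that type III has no formula

Take $q=1$ and $g=0$. By Lemmas 3 and 5, it suffices to construct arbitrarily long chain tests with nonzero limits.

### 7.1 Choice of the directions

For small $\eta>0$, let $Z_0=(\eta,2\eta)$ and $Z_1=(1-2\eta,1-\eta)$. Let $\chi_0$ and $\chi_1$ be continuous densities supported in these intervals. For $n\ge3$ we use the following directions.

- The directions $h_0,\dots,h_n$ perturb $q$. Each is a product with one factor per coordinate. Factors not specified below equal $\chi_1$.
- The directions $e_1,\dots,e_n$ each perturb one $g_w$. Each is constant in the exact values and is a product with one factor per endpoint. An unspecified factor is a fixed continuous density supported in $(0,\eta)$ for a left endpoint, and in $(1-\eta,1)$ for a right endpoint.

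**Case 1: A relevant word $w$ has $\mathsf I$ at $a$.** Let $n$ be even. Choose distinct $z_0,\dots,z_n$, with $z_i\in Z_1$ for even $i$ and $z_i\in Z_0$ for odd $i$. Give $h_i$ the center $\rho_{z_i,0}$ in coordinate $a$. Let $e_j$ perturb $g_w$. At the two endpoints of side $a$, give it the differences
$$\rho_{z_{j-1},1}-\rho_{z_{j-1},-1}\quad\text{and}\quad\rho_{z_j,2}-\rho_{z_j,-2},$$
assigning the one located in $Z_0$ to the left endpoint. This is a chain of $n+1$ jumps.

**Case 2: A relevant word $w$ crosses $w'$, with coordinates $a,b$ as in Section 2.4.** Let $n$ be odd. Put $(w_j,a_j)=(w,a)$ for odd $j$ and $(w_j,a_j)=(w',b)$ for even $j$. Let $e_j$ perturb $g_{w_j}$, and choose distinct $z_1,\dots,z_n$ as follows.

- If $w_j$ is exact at $a_j$, take $z_j\in Z_1$. Give $h_{j-1}$ and $h_j$ the two profiles of a tie in coordinate $a_j$.
- Otherwise select an endpoint of side $a_j$, making the same choice for all $j$ of the same parity. Take $z_j\in Z_0$ if it is a left endpoint and $z_j\in Z_1$ if it is a right endpoint. Give $e_j$ the center at that endpoint. Give $h_{j-1}$ and $h_j$ the two differences in coordinate $a_j$.

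If $z_1,z_n\in Z_0$, replace $\chi_1$ by $\chi_0$ in $h_0$ and $h_n$ at the coordinates where $w$ is not exact. This is a chain of length $n$.

In both cases, every non-exact side of every box used contains $(2\eta,1-2\eta)$. The directions are therefore permitted when $\eta$ is small.

We also need a sign property. Let $x$ be in the support of $h_0$, and let $B\ni x$ be in the support of $e_1$. The exact coordinates of $B$ lie in $Z_1$. The other coordinates of $x$ lie either all in $Z_0$ or all in $Z_1$, and at least one of them belongs to $S$, because $w$ is relevant. For each $c\in S$,
$$0\le f_c(0+)<\int_0^1f_c<f_c(1-).$$
Hence, for small fixed $\eta$, the difference $f(x)-E(f\mid B)$ has constant sign and is bounded away from zero. The same holds for $h_n$ and $e_n$.

### 7.2 The walks that contribute

Consider a term of the walk expansion that does not tend to zero. Let $x_i$ be the point that carries $h_i$. These are distinct points of the walk. We claim that, after permuting identical directions $e_j$, the step belonging to $e_j$ is adjacent to both $x_{j-1}$ and $x_j$.

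First consider a jump. Its coordinate is not exact in any word that we use, so every point has its own variable in that coordinate. The only factors sensitive to the order within the cluster are the indicators that a point adjacent to a step lies in the box of that step. A difference therefore cancels in the limit unless the required adjacency holds.

Next consider a tie, say in coordinate $a$. Its two profiles must sit on the same variable. Hence $x_{j-1}$ and $x_j$ are connected by one or more steps that are exact at $a$. Different ties need different steps, because their locations differ. The number of steps that are exact at $a$ equals the number of ties in coordinate $a$. So each tie uses exactly one step. The directions of these steps are identical, which proves the claim.

A step adjacent to two distinct points is a move. Each of $x_1,\dots,x_{n-1}$ is adjacent to two steps, so it is a position and not an auxiliary point. The walk therefore takes its steps in the order $1,\dots,n$ or in the reverse order. Each of $x_0$ and $x_n$ is either an end position or an auxiliary point of the end step.

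Adding these four possibilities gives
$$(-1)^n\int\{f(x_0)-E(f\mid B_1)\}\,\{f(x_n)-E(f\mid B_n)\}\prod_{i=0}^nh_i(x_i)\prod_{j=1}^n\frac{e_j(B_j)}{q(B_j)}. \tag{8}$$
The integral is over configurations with $x_{j-1},x_j\in B_j$, and shared coordinates are integrated once. Reversing the walk or permuting identical directions gives the same value. Thus the chain test is a fixed positive integer times (8), plus $o(1)$.

In each difference, exactly one of the two bumps puts the point inside the box. After the other bump is discarded, the integrand of (8) has constant sign. Up to sign, each variable that carries profiles is integrated against a probability density. Each other point coordinate contributes the integral of a positive power of $\chi_0$ or $\chi_1$. Finally, $q(B_j)\le1$, and the two factors involving $f$ stay away from zero.

It follows that (8) has a nonzero limit. This proves Theorem 1 for type III and completes its proof. □

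## 8 Example I: Missing data

Suppose that all letters are $\mathsf E$ or $\mathsf M$, so that a word is a pattern of observed coordinates. Two patterns cross exactly when neither contains the other. Theorem 1 gives the following criterion.

**Theorem 2.** *Under the conditions of Section 2, the efficient influence function has a closed form if and only if every pattern that fails to contain $S$ is comparable, by inclusion, with every other pattern. Otherwise the efficiency bound is given by no formula on any nonempty open set. The same criterion holds in the submodel in which the data are missing completely at random.*

**Proof:** Only the last sentence needs an argument. The submodel consists of the $\theta$ with constant $g_w$. It is convex and contains the point $q=1$, $g=0$. The directions $e_j$ of Section 7 are constants. Lemma 5 and Section 7 therefore apply within the submodel. □

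## 9 Example II: Bivariate right-censored data with independent censoring

Let $T\in[0,1]^2$ have a continuous positive density $q$. Let $C\in[0,2]^2$ be independent of $T$, with continuous density $g$. Assume that $P(C_1>1,C_2>1)>0$, and that $g$ vanishes when either coordinate lies in $(1-\gamma,1)$. We observe $T_j\wedge C_j$ and $1\{T_j\le C_j\}$ for $j=1,2$.

Explicit estimators in this model also use the planar Peano series (Gill, van der Laan and Wellner, 1995),
$$\mathcal P(A)=1+\sum_{k\ge1}\int_{s_1<\dots<s_k}A(s_1)\cdots A(s_k)\,ds.$$
Here $A$ is real valued and the points $s_j$ of the plane are ordered coordinatewise. We can admit this operation as well.

**Theorem 3.** *In this model, let the target be as in Section 2.2, for instance a joint or marginal survival probability at an interior point. There is no nonempty open set of pairs $(q,g)$ on which the efficiency bound is given by a formula, even if formulas may contain planar Peano series.*

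**Proof:** The model maps affinely into $\Theta$ for the scheme $\{\mathsf{RE},\mathsf{ER},\mathsf{RR}\}$. For example,
$$g_{\mathsf{ER}}(t_1,c_2)=\int_{t_1}^2g(c_1,c_2)\,dc_1.$$
Its parameter set is convex, so the proof of Lemma 5 applies. A density $g$ supported in $(1,2)^2$ gives no censoring.

Use Case 2 of Section 7 with the words $\mathsf{RE}$ and $\mathsf{ER}$, at least one of which is relevant. Choose their exact coordinates as $a$ and $b$, so that all clusters are ties. The required direction for $\mathsf{ER}$ is obtained by moving censoring mass from $(1,2)^2$ to $(1,2)\times(0,\eta)$. The direction for $\mathsf{RE}$ is symmetric. Hence the chain tests have nonzero limits within this model.

It remains to extend Lemma 3 for chains of ties. The $k$th derivative of $\mathcal P$ has the form
$$\int\kappa(s_1,\dots,s_k)\prod_j\Delta_j(s_j)\,ds$$
with $\kappa$ bounded, since the series is dominated by an exponential series. Count each Peano series as two levels, one for each coordinate of $s_j$. Lemma 1 then remains true if the factors (b) and (c) are replaced by one bounded function of all the variables. For ties, the proof of Lemma 3 uses only the boundedness of these factors. □

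As in Corollary 1, every estimator whose asymptotic variance can be written with these operations is inefficient on a dense open set. This conclusion requires no calculation specific to the estimator.

## 10 Example III: Interval censoring with two monitoring times

The necessary conditions of Section 4 also apply when nothing is observed exactly. Let $T\in[0,1]$ have a continuous positive density and distribution function $F$. Let $J_1<J_2$ be disjoint, nondegenerate closed intervals in $(0,1)$, and put $J=J_1\cup J_2$. Two monitoring times, independent of $T$, have a continuous positive density $g$ on $J_1\times J_2$. We observe both times and whether $T$ precedes each of them.

**Theorem 4.** *In this model, the efficiency bound for $\psi=\int_JF(t)\,dt$ is not given by a formula on any nonempty open set of pairs of densities.*

**Proof:** For a score $v$, put $H(t)=\int_0^tv\,dF$. The derivative of $\psi$ is $\langle1,H\rangle$ in $L^2(J)$. The Fisher information is
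$$\langle H,\mathcal NH\rangle=\iint g(s,t)\Big[\frac{H(s)^2}{F(s)}+\frac{\{H(t)-H(s)\}^2}{F(t)-F(s)}+\frac{H(t)^2}{1-F(t)}\Big]ds\,dt.$$
These functions $H$ are dense in $L^2(J)$, so $\sigma^2=\langle1,\mathcal N^{-1}1\rangle$. By homogeneity, we may drop the normalization of $g$.

We have $\mathcal N=M-K$. Here $M$ is multiplication by a continuous positive function, and $K$ has the symmetric kernel $g(s,t)/\{F(t)-F(s)\}$ between $J_1$ and $J_2$. The first and last terms of the information give $\sup(K1/M)<1$. Hence $\mathcal N^{-1}$ is $M^{-1}$ plus an operator with a continuous kernel. Put $H^*=\mathcal N^{-1}1$.

Fix any pair of densities. For odd $n\ge3$, choose distinct $z_1,\dots,z_n$ alternately in $J_1$ and $J_2$, starting in $J_1$. Let $\phi_j=\sqrt{\rho_{z_j,0}}$. We perturb $g$ in the directions
$$h_0(s,t)=\phi_1(s)g(z_1,t),\qquad h_n(s,t)=\phi_n(s)g(z_n,t),$$
and, for $0<i<n$, in the direction $h_i$ given by the product of $\phi_i$ and $\phi_{i+1}$ in the appropriate arguments. This is a chain of ties.

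Let $\mathcal N_i$ be $\mathcal N$ with $g$ replaced by $h_i$. The test equals
$$(-1)^{n+1}\sum_{(i_0,\dots,i_n)}\langle H^*,\mathcal N_{i_0}\mathcal N^{-1}\mathcal N_{i_1}\cdots\mathcal N^{-1}\mathcal N_{i_n}H^*\rangle,$$
where the sum is over permutations of $0,\dots,n$.

In a term that survives, both copies of each $\phi_j$ sit on one variable. For $0<i<n$, both variables of $h_i$ must therefore be shared with other factors, which forces $\mathcal N_i$ to act through its integral part. The factors must then occur in the order $0,\dots,n$ or its reverse, and each $\mathcal N^{-1}$ must act through $M^{-1}$.

On $J_1$ we have $\mathcal N_0H^*=\phi_1\{(\mathcal NH^*)(z_1)+o(1)\}=\phi_1\{1+o(1)\}$, and similarly at the other end. The limit of the test is thus
$$2\prod_{j=1}^nM(z_j)^{-1}\prod_{j=1}^{n-1}|F(z_j)-F(z_{j+1})|^{-1}>0.$$
Since $n$ is arbitrarily large, Lemma 3 excludes a formula near the chosen densities. □

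## 11 Discussion

For the schemes of Section 2, a computer can decide by inspecting pairs of words whether the efficient influence function has a closed form. When it does, Section 3.1 constructs one. When it does not, no symbolic system whose output is built from (F1)–(F4) can return it, even on a small open set of distributions. In type III, some further operation is necessary, such as the likelihood projection of van der Laan et al. (2015) or the solution of an integral equation.

The classification also refines the usual belief about several censoring variables. Double censoring and bivariate censoring fail for different reasons. The first involves a non-solvable Lie algebra, and a system of two differential equations removes the difficulty. The second involves arbitrarily long chains, and no finite number of product integrals or planar Peano series removes it.

Three limits of the results should be kept in mind. First, they concern the stated class of expressions. Singular integrals, derivatives of the inputs, and evaluation of an input at a computed point are not included. Second, the classification assumes continuous coordinates and endpoints that vary separately. Coordinates with finitely many values, or a censoring time shared by several coordinates, can give further closed forms. Third, the results concern exact expressions. They do not obstruct approximations whose depth grows with the required accuracy, or efficient estimators based on such approximations.

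Lemmas 2 and 3 do not refer to censoring. They can be applied to the efficiency bound of any model whose distributions are described by finitely many continuous functions.
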